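# Regret and fit from one inequality: a short analysis of online scheduling for edge AI inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ji et al. schedule inference on shared edge GPUs with a primal-dual algorithm, ACE, and their main theorem states that its regret and its constraint violation (fit) grow sublinearly in the horizon $T$. We give a short, self-contained proof for their model and their updates. We assume bounded exogenous inputs, a bounded decision set, feasibility in each slot, and unbiased rounding. Two telescoping sums then bound the regret plus a multiple of the squared fit. With their step sizes, the fit is $O(T^{2/3})$ and the regret is $O((1+P_T)^{1/3}T^{2/3})$, where $P_T$ is the path length of the per-slot fractional optima. The regret is therefore sublinear when $P_T=o(T)$. The original proof uses a condition of this kind without stating it, and we show that it cannot be omitted. Our proof needs no uniform bound on the multipliers and no Slater condition. The latter is assumed in the original analysis but fails on every instance of the model.

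**Keywords** edge AI, online learning, primal-dual method, dynamic regret, long-term constraints

## 1 Introduction

An edge inference service must activate servers, place models and route queries before it sees the demand or the interference between co-located models. Ji et al. [1] formulate this task as an online integer program with long-term constraints. Their algorithm ACE combines randomized rounding with the saddle-point iteration of Chen, Ling and Giannakis [2]. Their main result, Theorems 2 and 3 of [1], is that fit and regret are both $O(T^{1/\epsilon})$ for some $\epsilon>1$.

However, the existing proof, which follows [2] and consists of five lemmas and an imported proposition, raises three difficulties.

First, it needs a separate bound on the Lagrange multipliers. The primal step pairs a multiplier with the constraint of one slot, while the dual step pairs it with the constraint of the next. The mismatch is paid for by the largest multiplier times the variation of the constraints.

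Second, that bound rests on Slater's condition, assumption A-2 of [1]. The model writes query conservation as two opposite inequalities, and no point satisfies both strictly. The existing proof therefore applies to no instance of the model.

Third, the last step of the proof, Lemma 5 of [1], treats the variation of the inputs as a constant, although it can grow linearly in $T$.

Existing analyses that avoid Slater's condition, such as [3–6], change the updates and so do not cover ACE.

In this study, we observe that the mismatch is avoidable. Only the constant terms of the constraints depend on time, and the primal step ignores them, as Valls et al. [7] noted for a similar method. We compare the new iterate with the optimum of the *next* slot. The multiplier terms of the two steps then cancel, leaving

$$
Reg_T+\frac{\mu}{2}Fit_T^2\leqslant \frac{R^2+2RP_T}{2\tau}+\frac{(\tau F^2+\mu G^2)T}{2}.
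$$

Here $\tau,\mu>0$ are arbitrary step sizes, and $F$, $G$ and $R$ bound the cost gradients, the constraint values and the diameter of the domain. For exogenous inputs, feasible slots and unbiased rounding, both theorems follow from this inequality. The fit bound needs no restriction on the variation. The regret bound is sublinear under the condition $P_T=o(T)$, and without a condition on the variation the regret claim is false.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the whole proof. Section 5 examines the assumptions, Section 6 discusses earlier work, and Section 7 concludes.

## 2 System model and problem formulation

Table 1 lists the notation. Norms are Euclidean, and vector inequalities and the positive part $[\cdot]^+$ are taken entrywise.

**Table 1** Major notations

| Symbol | Description |
|---|---|
| $I,\ J,\ T$ | Numbers of servers, models and slots |
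| $c_{i,j,t},\ a_{j,t},\ \sigma_{i,i',t},\ e_{i,t}$ | Latency, error, communication and energy costs |
| $r_{i,t}$ | Queries arriving at server $i$ |
| $R_i,\ \Omega_i,\ d_j$ | Processing capacity, hosting capacity, resource demand |
| $x_{i,i',t}\in\mathbb Z_{\geqslant0}$ | Queries sent from server $i$ to server $i'$ |
| $y_{i,j,t},\ z_{i,t}\in\{0,1\}$ | Model placement and server activation |

### 2.1 Edge AI inference system

In slot $t$ the provider chooses $M_t=(x_t,y_t,z_t)$, then learns the inputs of that slot and pays

$$
f_t(M_t)=\sum_{i,j}(c_{i,j,t}+a_{j,t})y_{i,j,t}+\sum_{i,i'}\sigma_{i,i',t}x_{i,i',t}+\sum_i e_{i,t}z_{i,t}.
$$

As in [1], the inputs are exogenous: they form an arbitrary sequence that does not depend on the decisions.

### 2.2 Problem formulation

The long-term constraints $C_1$–$C_4$ ask that $\sum_t g_t(M_t)\leqslant0$, where $g_t$ has four entries for each server $i$:

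$$
\begin{aligned}
g_t^{1,i}&=r_{i,t}-\sum_{i'}x_{i,i'}, & g_t^{2,i}&=-g_t^{1,i},\\
g_t^{3,i}&=\sum_j y_{i,j}-Jz_i, & g_t^{4,i}&=\sum_{i'}x_{i',i}-R_i\sum_j y_{i,j}.
\end{aligned}
$$

The instantaneous constraint $C_5$ is $\sum_jd_jy_{i,j}\leqslant\Omega_i$.

Let $\widetilde{\mathcal M}$ be the convex set of real points that satisfy $C_5$, with $y,z$ entrywise in $[0,1]$ and $x$ entrywise in $[0,\bar r]$. Here $\bar r$ is an integer upper bound on the arrivals. Some such cap is implicit in [1], where the domain is assumed bounded, and this one excludes no point with $g_t\leqslant0$. Let $\mathcal M$ be the set of integer points of $\widetilde{\mathcal M}$.

**Simplified representation:** For a cost vector $p_t$, a vector $b_t$ and a matrix $A$,

$$
f_t(M)=p_t^\top M,\qquad g_t(M)=AM+b_t. \tag{1}
$$

The matrix $A$ does not depend on $t$, because the only time-varying data in $g_t$ are the arrivals.

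## 3 Online algorithm design

ACE maintains a fractional decision $\widetilde M_t\in\widetilde{\mathcal M}$ and deploys a rounded copy $M_t$. The rounding does not feed back into the fractional updates.

### 3.1 Relaxation-rounding mechanism

Algorithm 2 of [1] makes three kinds of random move. It rounds one coordinate, rescales the placements of a server to an integer load, or shifts load between two models. Each move adds $\alpha w$ with probability $\beta/(\alpha+\beta)$ and subtracts $\beta w$ otherwise, where the direction $w$ and the lengths $\alpha,\beta>0$ are determined by the past. Each move thus has conditional mean zero, and any bounded number of them gives

$$
E[M_t]=\widetilde M_t. \tag{2}
$$

As printed, that routine has no rule for a last fractional entry, and its moves can leave $[0,1]$. One valid version omits the rescaling, extends each pairwise move as far as $[0,1]$ allows, and rounds the last entry on its own. This is standard dependent rounding [8], in which every move makes another entry integral. Our results hold for this version and for every other rounding that satisfies (2).

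### 3.2 Primal-dual mechanism

Starting from $\lambda_1=0$ and any $\widetilde M_1\in\widetilde{\mathcal M}$, ACE computes

$$
\lambda_{t+1}=[\lambda_t+\mu g_t(\widetilde M_t)]^+, \tag{3}
$$

$$
\widetilde M_{t+1}=\operatorname*{arg\,min}_{M\in\widetilde{\mathcal M}}\Big\{p_t^\top(M-\widetilde M_t)+\lambda_{t+1}^\top g_t(M)+\frac{\|M-\widetilde M_t\|^2}{2\tau}\Big\}. \tag{4}
$$

These are equations (8) and (9) of [1].

## 4 Performance analysis

**Regret and fit:** Let $M_t^*$ and $\widetilde M_t^*$ minimize $f_t$ subject to $g_t\leqslant0$ over $\mathcal M$ and $\widetilde{\mathcal M}$, respectively. As in [1], each slot is taken to be feasible, so these points exist. Ties may be broken arbitrarily. Define

$$
Reg_T=E\Big[\sum_{t=1}^Tf_t(M_t)\Big]-\sum_{t=1}^Tf_t(M_t^*),\qquad
Fit_T=\Big\|\Big[E\sum_{t=1}^Tg_t(M_t)\Big]^+\Big\|,
$$

$$
P_T=\sum_{t=1}^{T-1}\|\widetilde M_{t+1}^*-\widetilde M_t^*\|,\qquad
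B_T=\frac{R^2+2RP_T}{2\tau}+\frac{(\tau F^2+\mu G^2)T}{2}.
$$

**Assumptions:** We keep two of the three assumptions of [1], with their labels.

- A-1: $\|p_t\|\leqslant F$ and $\|g_t(M)\|\leqslant G$ for all $t$ and all $M\in\widetilde{\mathcal M}$.
- A-3: The diameter of $\widetilde{\mathcal M}$ is at most $R$.

**Step sizes:** The rates are stated for

$$
\tau=\mu=(W/T)^{1/3},\qquad W=\Theta(1+P_T). \tag{5}
$$

This is the tuning of [1, Lemma 5], which also uses advance knowledge of the variation. There, up to bounded end terms, $W$ is the larger of $P_T$ and the constraint variation $\sum_{t<T}\|r_{t+1}-r_t\|$. The latter is at most $\sqrt I\,P_T$, since $r_{i,t}=\sum_{i'}\tilde x^*_{i,i',t}$. We keep $W$ bounded away from zero so that the step sizes do not degenerate.

**Theoretical results:** The following statements concern the model of Section 2 and the updates (3)–(4), under A-1, A-3 and unbiased rounding (2). Implied constants depend only on $F$, $G$, $R$ and the constants in the stated growth conditions.

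**Theorem 1.** For all $\tau,\mu>0$, we have $Fit_T\leqslant\sqrt{2(B_T+FRT)/\mu}$. With the step sizes (5),

$$
Fit_T=O\big((1+P_T)^{-1/6}T^{2/3}\big)=O(T^{2/3}).
$$

*Proof.* See Section 4.1.

**Theorem 2.** For all $\tau,\mu>0$, we have $Reg_T\leqslant B_T$. With the step sizes (5),

$$
Reg_T\leqslant O\big((1+P_T)^{1/3}T^{2/3}\big).
$$

*Proof.* See Section 4.2.

**Corollary 1.** With the step sizes (5), $Fit_T/T\to0$, and the fit bound of [1] holds with $\epsilon_1=3/2$. If $P_T=o(T)$, then $\limsup_T Reg_T/T\leqslant0$. If $P_T=O(T^\gamma)$ with $0\leqslant\gamma<1$, the regret bound of [1] holds with $\epsilon_2=3/(2+\gamma)$.

*Proof.* Substitute into Theorems 1 and 2. ∎

We write an upper limit because regret can be negative: the online decisions need not be feasible in each slot.

### 4.1 Proof of Theorem 1

Both theorems rest on one lemma.

**Lemma 1.** For all $\tau,\mu>0$, we have $Reg_T+\frac\mu2Fit_T^2\leqslant B_T$.

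*Proof.* Put $u_t=\widetilde M_t^*$ and $\Delta_t=\widetilde M_t-u_t$ for $t\leqslant T$, and $\delta_t=\|u_{t+1}-u_t\|$ for $t<T$. Set $\Delta_{T+1}=0$ and $\delta_T=0$. By (1), (2) and $f_t(u_t)\leqslant f_t(M_t^*)$,

$$
Reg_T\leqslant\sum_{t=1}^Tp_t^\top\Delta_t,\qquad Fit_T=\Big\|\Big[\sum_{t=1}^Tg_t(\widetilde M_t)\Big]^+\Big\|.
$$

*Dual step.* Since $\lambda_t\geqslant0$ and $g_t(\widetilde M_t)=A\Delta_t+g_t(u_t)\leqslant A\Delta_t$, squaring (3) gives

$$
\frac{\|\lambda_{t+1}\|^2-\|\lambda_t\|^2}{2\mu}\leqslant\lambda_t^\top g_t(\widetilde M_t)+\frac{\mu G^2}2\leqslant\lambda_t^\top A\Delta_t+\frac{\mu G^2}2. \tag{6}
$$

Also by (3), $\lambda_{T+1}$ is nonnegative and at least $\mu\sum_tg_t(\widetilde M_t)$, so $\|\lambda_{T+1}\|\geqslant\mu Fit_T$. Summing (6),

$$
\frac\mu2Fit_T^2\leqslant\sum_{t=1}^T\lambda_t^\top A\Delta_t+\frac{\mu G^2T}2. \tag{7}
$$

*Primal step.* The first-order optimality condition of (4) is

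$$
(p_t+A^\top\lambda_{t+1})^\top(\widetilde M_{t+1}-u)\leqslant\frac1\tau(\widetilde M_t-\widetilde M_{t+1})^\top(\widetilde M_{t+1}-u)\qquad\text{for all }u\in\widetilde{\mathcal M}. \tag{8}
$$

For $t<T$, take $u=u_{t+1}$. Since $\widetilde M_t-\widetilde M_{t+1}=\Delta_t-\Delta_{t+1}-(u_{t+1}-u_t)$ and $\|\Delta_{t+1}\|\leqslant R$,

$$
p_t^\top\Delta_{t+1}+\lambda_{t+1}^\top A\Delta_{t+1}\leqslant\frac{(\Delta_t-\Delta_{t+1})^\top\Delta_{t+1}+R\delta_t}{\tau}.
$$

This also holds for $t=T$, where both sides vanish. Add Young's inequality

$$
p_t^\top(\Delta_t-\Delta_{t+1})\leqslant\frac{\|\Delta_t-\Delta_{t+1}\|^2}{2\tau}+\frac{\tau F^2}2
$$

and use $2(a-b)^\top b+\|a-b\|^2=\|a\|^2-\|b\|^2$ to obtain

$$
p_t^\top\Delta_t+\lambda_{t+1}^\top A\Delta_{t+1}\leqslant\frac{\|\Delta_t\|^2-\|\Delta_{t+1}\|^2+2R\delta_t}{2\tau}+\frac{\tau F^2}2.
$$

Sum over $t=1,\dots,T$. Because $\lambda_1=0$ and $\Delta_{T+1}=0$, the index of the multiplier terms can be shifted, and

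$$
Reg_T+\sum_{t=1}^T\lambda_t^\top A\Delta_t\leqslant\frac{R^2+2RP_T}{2\tau}+\frac{\tau F^2T}2. \tag{9}
$$

Adding (7) and (9) cancels the multipliers and proves the lemma. ∎

To prove Theorem 1, note that $Reg_T=\sum_tp_t^\top(\widetilde M_t-M_t^*)\geqslant-FRT$. Lemma 1 then gives $Fit_T^2\leqslant2(B_T+FRT)/\mu$. Under (5) we have $W=O(T)$, because $P_T\leqslant RT$. Hence

$$
B_T=O(W^{2/3}T^{1/3}+W^{1/3}T^{2/3})=O(W^{1/3}T^{2/3})=O(T), \tag{10}
$$

and $Fit_T^2=O(T/\mu)=O(W^{-1/3}T^{4/3})$. ∎

### 4.2 Proof of Theorem 2

Drop the nonnegative fit term in Lemma 1 and apply (10). ∎

## 5 Discussion on the assumptions

Nothing in this section is needed for the proofs above.

### 5.1 Variation of the optima

Dynamic regret is known to require a limit on the variation [9]. The following example confirms this within the present model.

**Proposition 1.** Let $T=3n$. Consider any online algorithm with decisions in $\widetilde{\mathcal M}$, even one told $P_T$ in advance. On some instance with one server, two models and costs in $\{0,1\}$, it has $Reg_T+Fit_T\geqslant T/6$.

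*Proof.* Take $r_{1,t}=R_1=d_1=d_2=1$, $\Omega_1=\bar r=2$, and no communication or energy cost. In each slot one model is free and the other costs 1. In the $k$th block of three slots, the free models are $1,s_k,2$, where the $s_k$ are independent and uniform on $\{1,2\}$. Placing only the free model, with $x=z=1$, is optimal and costs 0. This optimum changes exactly $2n-1$ times, so $P_T$ reveals nothing about the $s_k$.

Let $Y_t$ be the mean of $y_{1,1,t}+y_{1,2,t}$ over the $s_k$ and the algorithm's randomness. The mean cost of a middle slot is $Y_t/2$. That of any other slot is at least $[Y_t-1]^+\geqslant(Y_t-1)/2$. Thus

$$
E_s[Reg_T]\geqslant\frac12\sum_tY_t-n.
$$

Adding the entries for $C_1$ and $C_4$ gives $\sum_t(1-Y_t)\leqslant2E_s[Fit_T]$. Together these imply $E_s[Reg_T+Fit_T]\geqslant n/2$, so some choice of the $s_k$ attains the bound. ∎

By (2) and Theorem 1, ACE with the step sizes (5) has linear regret on these instances. The regret claim of [1] therefore needs a variation condition.

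If $P_T$ is unknown, one may use $\tau=\mu=T^{-1/3}$, as the experiments of [1] do. Theorems 1 and 2 then give regret at most $O(T^{2/3}+P_TT^{1/3})$ and fit $O(T^{2/3}+P_T^{1/2}T^{1/3})$.

### 5.2 Slater's condition

Assumption A-2 of [1] asks for points $\widehat M_t$ with $g_t(\widehat M_t)\leqslant-\varepsilon\mathbf1$, where $\varepsilon>0$ exceeds the largest one-slot change of the constraints. This is impossible here, since $g_t^{1,i}+g_t^{2,i}=0$.

In a variant of the form (1) where such points do exist, the usual drift argument [2] still applies. Taking $u=\widehat M_{t+1}$ in (8) and using $a^\top b\leqslant\|a+b\|^2/4$ gives

$$
\lambda_{t+1}^\top g_{t+1}(\widetilde M_{t+1})\leqslant FR+\frac{R^2}{4\tau}-\varepsilon\|\lambda_{t+1}\|.
$$

By the first inequality in (6), $\|\lambda_t\|$ cannot increase while it exceeds $K=(FR+R^2/(4\tau)+\mu G^2/2)/\varepsilon$. It never increases by more than $\mu G$ in one slot. Hence $Fit_T\leqslant G+K/\mu$, which is at most the explicit bound $U^1(\tau,\mu)$ of [1, Lemma 3].

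### 5.3 Hosting capacity after rounding

The fit measures only $C_1$–$C_4$, and neither theorem asserts $C_5$ for the rounded decisions. The claim in [1] that rounding preserves both (2) and $C_5$ cannot hold at every fractional point. For $d_1=d_2=2$ and $\Omega_i=3$, the placement $(3/4,3/4)$ satisfies $C_5$, yet every admissible integer placement has at most one model.

The rounding of Section 3.1 exceeds $\Omega_i$ by less than $\max_jd_j$, because only its last move changes the load. To enforce $C_5$ exactly, one can run (4) on the convex hull of $\mathcal M$ and sample $M_t$ from a convex decomposition of $\widetilde M_t$. Section 4 then applies unchanged with $u_t=M_t^*$ and with $P_T$ the path length of the integer optima. We make no running-time claim for this variant.

## 6 Related work

Earlier analyses fall into two groups.

### 6.1 Analyses under Slater's condition

Chen et al. [2] introduced the iteration (3)–(4) for general convex constraints. They first bound all the multipliers and then insert that bound into the regret estimate. This is the route taken in [1], and the simplest earlier proof for this iteration that we know. Neely and Yu [10] analyzed a related virtual-queue method.

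Valls et al. [7] are closest to our argument. For constraints $g(x)+b_t$, they observed that the primal step does not depend on $b_t$, and they paired each multiplier with the next perturbation. They compare with a fixed decision and use Slater's condition to bound the multipliers, which they identify as their main technical difficulty.

### 6.2 Analyses of modified updates

Mahdavi et al. [11] regularized the Lagrangian. The idea of bounding regret plus squared violation, and then using a trivial lower bound on the regret, comes from their work. Yi et al. [3] and Liu et al. [4] proved dynamic regret bounds without Slater's condition, using a damped multiplier and a modified queue, respectively. Sinha and Vaze [5] and Yu et al. [6] bound regret together with an exponential potential of a queue. Anderson et al. [12] treated perturbed constraints with a lazy Lagrangian method that uses predictions. The path-length estimate in (9) goes back to Zinkevich [13].

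### 6.3 Research gap

Table 2 summarizes the comparison. The individual estimates in Lemma 1 are standard. Our contribution is to test (8) at the next slot's optimum, which removes the mismatch term and, with it, the multiplier bound and Slater's condition. The cancellation uses the fixed matrix in (1). It covers the whole model of [1], but does not replace [2] for constraints whose linear part varies.

**Table 2** Comparison with earlier analyses

| Ref | Updates of the form (3)–(4) | Moving comparator | No Slater condition | Linear part may vary |
|---|---|---|---|---|
| [2] | ✓ | ✓ | | ✓ |
| [7] | ✓ | | | |
| [3, 4] | | ✓ | ✓ | ✓ |
| [5, 6] | | | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | |

## 7 Conclusion and future work

For bounded exogenous inputs, a bounded domain, feasible slots and unbiased rounding, the regret and fit guarantees of ACE follow from a single inequality. With the step sizes (5), the fit is $O(T^{2/3})$ however the inputs vary, and the regret is sublinear whenever the path length of the fractional optima is. Extending the argument to processing capacities that change over time, or to latencies that depend on the chosen placement, is left for future work.
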